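# Bernoulli Random Forests: Exact Convergence Rates and a Phase Transition at the Fair Coin

Claude

*Autonomous unpublished manuscript*

## Abstract

Provably consistent random forests are often obtained by making some greedy decisions at random, and this randomness is regarded as a cost. In Bernoulli random forests (BRF), a coin with success probability $p$ decides at each node whether the splitting point is random or optimizes the Gini index. We determine what this coin does to the error. We consider smooth monotone class probabilities that depend on $s\ge2$ of polynomially many uniform attributes, with every attribute a candidate at every node. Our upper and lower bounds match up to logarithmic factors, for any number of trees and all polynomial leaf sizes at which the splits are driven by signal. For $0<p<1$, the best $L^1$ rate in this range is
$$n^{-\beta/(3\beta+s-1)},\qquad \beta=\min\{2,\;1-\log_2(1-p)\}.$$
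Thus every such $p$ gives a polynomial improvement over both a single tree and the purely greedy forest. The exponent grows until $p=1/2$ and then stays at $2/(s+5)$, just below the minimax exponent $2/(s+4)$. The remaining gap comes from cube-root fluctuations of the greedy splitting points, which averaging does not remove.

## 1 Introduction

Random forests [Breiman, 2001] average many randomized decision trees, each grown by greedily reducing an impurity criterion. The greedy step lets the trees find the relevant attributes. It also makes them hard to analyze, so much of the theory concerns variants in which it is weakened [Biau *et al.*, 2008; Biau, 2012; Denil *et al.*, 2014].

Wang *et al.* [2016] proposed a particularly light modification. Their BRF usually splits greedily, but two Bernoulli trials occasionally randomize the attribute or the splitting point. They present the success probabilities as a compromise between consistency and accuracy, and recommend small values. Their theorem, like those for later variants [Chen *et al.*, 2022], gives no rate. It therefore leaves open the question behind the construction: how much accuracy is lost by mixing random decisions into a greedy forest?

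Existing methods do not answer this question. Rates for greedy forests typically come from bounding each tree [Chi *et al.*, 2022; Klusowski and Tian, 2024], and cannot detect a gain from averaging. The gains known for purely random forests [Arlot and Genuer, 2014; Mourtada *et al.*, 2020] rely on partitions that ignore the data. In a Bernoulli mixture, the greedy cuts depend on the sample and, nonlinearly, on all earlier random cuts.

In this paper we answer the question for the coin that controls the splitting point, in the model of Section 2. There are three contributions.

1. We determine the worst-case error as a function of the coin probability $p<1$, the leaf size and the number of trees. Every $p>0$ improves the convergence exponent.
2. We find a phase transition at $p=1/2$. Below it, the order of the bias depends continuously on $p$. From $p=1/2$ on, the bias is of second order.
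3. We show that any fixed positive fraction of greedy cuts leaves a cube-root error. This error sets the best leaf size and keeps the forest from the minimax rate.

The threshold has a simple explanation. A greedy cut roughly halves a side, so a side reaches length $h$ without a random cut with probability about $(1-p)^{\log_2(1/h)}$. On that event the trees share a grid and their biases, of order $h$, do not cancel. The product of these two quantities is at most $h^2$ exactly when $p\ge1/2$.

## 2 Bernoulli Random Forests

We isolate the second coin of Wang *et al.* [2016]. Their first coin is switched off, all attributes are candidates, and the attribute is chosen before the coin is tossed. Random cuts are kept away from the ends of a side. Greedy cuts are the unconstrained empirical Gini cuts.

### 2.1 Data point partitioning

The data are $n$ independent copies of $(X,Y)$, where $X$ is uniform on $[0,1]^D$, $Y\in\{0,1\}$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$. Fix $Ratio\in(0,1)$. Independently for each tree, the data are divided at random into $n_S=\lfloor Ratio\cdot n\rfloor$ **structure points** and $n_E=n-n_S$ **estimation points**.

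### 2.2 Tree construction

Fix $p\in[0,1)$ and $\alpha\in(0,1/2)$. A node is a leaf if it contains at most $k$ estimation points or fewer than two structure points. Otherwise we compute its *Gini split* $(j,\hat u)$. This is the attribute $j\le D$ and the relative position $\hat u\in(0,1)$ along side $j$ that maximize the decrease of the Gini index on the structure points. Ties are broken by a fixed rule.

We then toss an independent coin.

- With probability $1-p$, side $j$ is cut at $\hat u$. This is a *greedy cut*.
- With probability $p$, side $j$ is cut at an independent relative position $U\sim\mathrm{Uniform}[\alpha,1-\alpha]$. This is a *random cut*.

### 2.3 Prediction

A tree estimates $\eta(x)$ by the mean label $T(x)$ of the estimation points in the leaf $A(x)$ containing $x$. An empty leaf returns $1/2$. The forest $F_M$ is the average of $M$ independently randomized trees, and $F_\infty=\mathbb E[T\mid\text{data}]$. We study the risk
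$$R_M(\eta)=\mathbb E\int|F_M(x)-\eta(x)|\,dx .$$
The classifier $\mathbb I\{F_M>1/2\}$ exceeds the Bayes risk by at most $2R_M(\eta)$ [Devroye *et al.*, 1996, Theorem 2.2].

## 3 Convergence Rate

We first describe a single tree. We then state the rate theorem and reduce it to three lemmas, which are proved afterwards.

### 3.1 Preliminaries

**Definition 1.** *Fix an integer $s\ge2$ and $L\ge4s$, and let $s\le D\le n^L$. The class $\mathcal F$ consists of the differentiable functions $\eta:[0,1]^D\to[0,1]$ that depend on only $s$ relevant attributes and satisfy, for each relevant $j$,*
$$1/L\le|\partial_j\eta|\le L,\qquad|\partial_j\eta(x)-\partial_j\eta(x')|\le L\|x-x'\|_\infty .$$

The algorithm does not know the relevant attributes. In the proofs we number them $1,\dots,s$.

Let $k=\lceil n^\kappa\rceil$ with $2/(s+2)<\kappa<1$, and put
$$\lambda=\log n,\qquad h=(k/n_E)^{1/s},\qquad \varepsilon=\Big(\frac{\lambda}{kh^2}\Big)^{1/3},\qquad w=(nh^{s-1})^{-1/3}.$$
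Both $h$ and $\varepsilon$ tend to zero polynomially. Moreover $h\varepsilon\asymp\lambda^{1/3}w$ and $\sqrt{\lambda/k}=h\varepsilon^{3/2}$. Positive constants $c,C$ depend only on $s,L,p,\alpha,\kappa$ and $Ratio$, and $n$ is always large.

A box $A$ has volume $|A|$, center $m(A)$ and side lengths $\ell_j$. The mean of $\eta$ over $A$ is $\eta_A$. We write
$$r(A)=\max_{j\le s}\ell_j,\qquad\phi_j(A)=\log_2\big(\ell_j\,|\partial_j\eta(m(A))|\big)\quad(j\le s).$$
The largest difference between corresponding endpoints of two boxes is $\|A-A'\|$, and $m(x)$ is the center of the leaf $A(x)$.

**Lemma 1.** *The following event $G$ has probability at least $1-n^{-4}$. For each of the two parts of the data, of size $n'$, and each box $Q$ that restricts the relevant attributes and at most one other,*
$$\Big|\sum_i\mathbb I_Q(X_i)-n'|Q|\Big|+\Big|\sum_iY_i\mathbb I_Q(X_i)-n'\!\int_Q\eta\Big|\le C\big(\sqrt{\lambda n|Q|}+\lambda\big).\tag{1}$$

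*Proof.* Apply Bernstein's inequality and a union bound to the at most $D(n+1)^{2s+2}$ such boxes with endpoints in $\mathbb Z/n$. Any other box lies between two of these whose volumes differ by at most $C/n$, and both sums are monotone in $Q$. □

The event $G$ concerns only the data and their partition. We write $\mathbb E_\circ$ for expectation with both held fixed.

**Lemma 2.** *Assume $G$. Let $A$ restrict only relevant attributes and have $|A|\ge h^s/2$. Put $r=r(A)$ and $\omega=\sqrt{\lambda/(n|A|)}$. The Gini split $(j,\hat u)$ of $A$ has the following properties.*

*(a) $j\le s$, $\ell_j\ge cr$ and $c\le\hat u\le1-c$.*

*(b) If $r\le c$, then $\phi_j(A)\ge\max_i\phi_i(A)-C(r+\varepsilon)$.*

*(c) If $r\le c$, then $|\hat u-\tau_j(A)|\le C(\omega/r)^{2/3}$. Here $\tau_j$ is a nonrandom function on boxes with $r\le c$, satisfying*
$$|\tau_j(A)-1/2|\le Cr,\qquad|\tau_j(A)-\tau_j(A')|\le C\|A-A'\|.$$

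*If $\eta$ is linear, (b) and (c) hold for every $r$, with error $C\varepsilon$ in (b) and $\tau_j=1/2$.*

*Proof.* Since $r\ge h/2$, we have $\omega\le Ch\varepsilon^{3/2}\le Cr\varepsilon^{3/2}$.

A cut at $u$ in attribute $i$ decreases the Gini index by $2\hat g_i(u)^2$, where
$$\hat g_i(u)=\sqrt{\pi(1-\pi)}\,|\bar Y_{\rm right}-\bar Y_{\rm left}|$$
and $\pi$ is the fraction of structure points on the left. Its population version is $g_i(u)=\sqrt{u(1-u)}\,|\eta_{\rm right}-\eta_{\rm left}|$. We have
$$\sup_{i,u}|\hat g_i(u)-g_i(u)|\le C\omega.\tag{2}$$
Indeed, if $\min(u,1-u)\le C'\omega^2$, both terms are $O(\omega)$. Otherwise, for $C'$ large, (1) gives $\sqrt\pi=\sqrt u+O(\omega)$ and $\bar Y_{\rm left}=\eta_{\rm left}+O(\omega/\sqrt u)$, and likewise on the right.

For $i>s$, $g_i=0$. For $i\le s$, let $\psi(t)$ be the mean of $|\partial_i\eta|$ over the slice of $A$ at relative position $t$. As $\partial_i\eta$ has constant sign,
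$$g_i(u)=\ell_i\sqrt{u(1-u)}\;\Lambda\psi(u),\qquad\Lambda\psi(u)=\int_0^1\psi(t)\min\Big\{\frac tu,\frac{1-t}{1-u}\Big\}dt .$$
Since $\Lambda1=1/2$, we get $g_i(u)\asymp\ell_i\sqrt{u(1-u)}$, and (2) gives (a). Since $\psi=|\partial_i\eta(m(A))|+O(r)$, we get $\max g_i=2^{\phi_i(A)-2}(1+O(r))$, and (2) gives (b).

The formula
$$(\Lambda\psi)'(u)=-u^{-2}\int_0^ut\psi+(1-u)^{-2}\int_u^1(1-t)\psi$$
shows that $\Lambda$ is bounded from $C[0,1]$ to $C^2[1/4,3/4]$. On this interval, $g_j/\ell_j$ is therefore within $O(r)$ in $C^2$ of a multiple of $\sqrt{u(1-u)}$, and is strongly concave for small $r$. Its maximizer $\tau_j$ is $1/2+O(r)$, and $g_j(\tau_j)-g_j(u)\ge c\ell_j(u-\tau_j)^2$. Replacing $A$ by $A'$ changes $\psi$ by at most $C\|A-A'\|$, which gives the Lipschitz bound on $\tau_j$.

It remains to control increments. Suppose $\partial_j\eta>0$, exchanging the labels otherwise. Let $\hat S(u)$ and $\hat q(u)$ be the sums of $Y_i-\eta_A$ and of $1$ over the structure points of $A$ to the left of $u$, divided by $n_S|A|$. Their population values are $S(u)=O(r)$ and $u$. Put $Z=\hat S-S$. Then
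$$\hat g_j(u)=\frac{\hat q(u)\hat S(1)/\hat q(1)-\hat S(u)}{\sqrt{\hat q(u)(\hat q(1)-\hat q(u))}},\qquad g_j(u)=\frac{-S(u)}{\sqrt{u(1-u)}}$$
on $[1/4,3/4]$. By (1), $Z(u)$ and $\hat q(u)-u$ are $O(\omega)$, and their increments over a length $\Delta=|u'-u|$ are $O(\omega\sqrt\Delta+\omega^2)$.

View the two expressions as functions of $(\hat S(u),\hat q(u))$ and of $(S(u),u)$. Their gradients differ by $O(\omega)$, and the second partial derivative is $O(r)$. Integrating the gradients along segments gives
$$(\hat g_j-g_j)(u')-(\hat g_j-g_j)(u)=-\frac{Z(u')-Z(u)}{\sqrt{u(1-u)}}+O\big(\omega\Delta+r(\omega\sqrt\Delta+\omega^2)\big).\tag{3}$$
By (2), $\hat u\in[1/4,3/4]$. Taking $u=\tau_j$ and $u'=\hat u$ yields $cr\Delta^2\le C(\omega\sqrt\Delta+\omega^2)$, which proves (c). For linear $\eta$, $\psi$ is constant and $r$ need not be small. □

**Lemma 3.** *On $G$, the following hold for every outcome of the coins.*

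*(a) Every node restricts only relevant attributes, and its relevant sides are all of order $r(A)$.*

*(b) A node is split if $|A|\ge(1+\varepsilon)h^s$ and is a leaf if $|A|\le(1-\varepsilon)h^s$. The relevant sides of every leaf are of order $h$.*

*(c) The depth is at most $C\lambda$. Along a path, $r$ decays geometrically, and each relevant attribute is cut at least once in any $C$ consecutive levels.*

*(d) $\ell_j|\hat u-\tau_j(A)|\le Ch\varepsilon$ at every node to which Lemma 2(c) applies.*

*(e) Uniformly in $x$,*
$$T(x)-\eta(x)=\sum_{j\le s}\partial_j\eta(x)\,(m_j(x)-x_j)+O(h^2+h\varepsilon^{3/2}).\tag{4}$$
*The term $h^2$ is absent if $\eta$ is linear.*

*Proof.* We use induction on the depth. The stopping claims follow from (1), because $\sqrt{\lambda/k}=o(\varepsilon)$. So Lemma 2(a) applies at each internal node, and the side that is cut still has length at least $cr$ in both children. The other sides are unchanged and $r$ does not increase. This proves (a) and (b).

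Each cut reduces the volume by a factor bounded away from one, and $|A|\asymp r^s$. This gives (c). Next, $r(\omega/r)^{2/3}\asymp(\lambda/(nr^{s-1}))^{1/3}\le Ch\varepsilon$, which gives (d). Finally, (1) gives $T(x)=\eta_{A(x)}+O(\sqrt{\lambda/k})$, and Taylor's formula gives (e). □

Lemma 3 shows that the error of a tree is essentially a sawtooth of height $h$. The rate of the forest depends on how well these sawteeth cancel.

### 3.2 Rate theorem

Put
$$\gamma=\min\{1,-\log_2(1-p)\},\qquad\beta=1+\gamma .$$

**Theorem 1.** *Let $0\le p<1$ and $2/(s+2)<\kappa<1$. For all large $n$ and all $1\le M\le\infty$,*
$$\lambda^{-C}\mathcal R\le\sup_{\eta\in\mathcal F}R_M(\eta)\le\lambda^{C}\mathcal R,\qquad\mathcal R=h^\beta+(nh^{s-1})^{-1/3}+\frac h{\sqrt M}.$$
*The lower bound holds at one fixed linear function.*

**Corollary 1.** *For $0<p<1$, the best choice of $\kappa$ in this range is $(3\beta-1)/(3\beta+s-1)$. Up to logarithmic factors, it gives the rate $n^{-\beta/(3\beta+s-1)}$, for which $n^{2(\beta-1)/(3\beta+s-1)}$ trees are necessary and sufficient. If $p=0$ or $M=1$, no $\kappa$ in the range improves on $n^{-1/(s+2)}$.*

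The corollary follows by equating the three terms of $\mathcal R$.

*Proof of Theorem 1.* Average (4) over the coins and apply Lemma 4 below. As $\mathbb P(G^c)\le n^{-4}$, this gives $R_\infty\le\lambda^C(h^\beta+w)$ on $\mathcal F$. The trees are independent given the data, and $\mathbb E(T(x)-\eta(x))^2\le Ch^2$. Hence $R_M\le R_\infty+Ch/\sqrt M$.

Now let $\eta$ be the linear function (9). For $p>0$, Lemmas 7 and 8 give
$$R_\infty\ge c\lambda^{-3}h^\beta-C\lambda^{4/3}w\qquad\text{and}\qquad R_\infty\ge cw .$$
Together they imply $R_\infty\ge\lambda^{-C}(h^\beta+w)$. For $p=0$, Lemma 7 suffices, since $w/h$ is polynomially small.

By Jensen's inequality, $R_M\ge R_\infty$. A tree is constant on leaves with $\ell_1\ge ch$, so $R_1\ge ch$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E|\sum_{i\le M}\xi_i|\ge c\sqrt M\,\mathbb E|\xi_1|$ for i.i.d. centered variables. Applying it given the data,
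$$2R_M\ge\mathbb E\|F_M-F_\infty\|_1\ge cM^{-1/2}(R_1-R_\infty).$$
Therefore $R_M\ge ch/\sqrt M$. □

### 3.3 Upper bound

**Lemma 4.** *On $G$, for each $j\le s$,*
$$\int\big|\mathbb E_\circ[m_j(x)-x_j]\big|\,dx\le\lambda^Ch\,(h^\gamma+\varepsilon).$$

We will compare the paths to two nearby points. The comparison can break when two attributes are nearly tied, or when a node is near the stopping threshold. Greedy cuts almost halve a side, so both events can be foreseen at the preceding random cut. We restart the comparison at such cuts.

Call a node *small* if $r(A)\le r_0:=\lambda^{-4}$. The *scores* of a node are the numbers
$$\log_2(|A|/h^s)\qquad\text{and}\qquad\phi_i(A)-\phi_l(A)\quad(i\ne l).$$
A score *involves* $i$ if $\ell_i$ appears in it. Suppose a small node $A$ receives a random cut in attribute $i$. A child is *marked* if one of its scores involving $i$ lies within
$$\mu(A)=K_0\,(r(A)+\lambda\varepsilon)$$
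of an integer, where $K_0$ is a large constant. A node is *ready* if, for every $i\le s$, the path to it contains a random cut in $i$ at a small node, and the last such cut led to an unmarked child. We need two facts.

**(F1)** *At a random cut in attribute $i$ of a small node, each child's scores involving $i$ fall within $\delta$ of any given translate of $\mathbb Z$ with probability at most $C\delta$.*

Up to sign and an additive constant, such a score is $\log_2U$ or $\log_2(1-U)$ plus a $Cr_0$-Lipschitz function of $U$. It is therefore monotone with slope at least $c$, and its range has bounded length.

**(F2)** *At a ready node, the integer parts of the scores determine whether the node is a leaf and which attribute is cut. After a greedy cut, they also determine the integer parts in the child. A random cut in $i$ preserves the integer parts of the scores not involving $i$.*

Take a score and the last random cut involving it, made at a node $A^-$. Just after that cut, the score is farther than $\mu(A^-)$ from $\mathbb Z$. Until the next such cut, each change of a side appearing in the score multiplies that side by $1/2+O(r+\varepsilon)$. Meanwhile the center moves by at most $r(A^-)$. By Lemma 3(c), the score changes by an integer determined by the attributes cut, plus a total error of at most $C(r(A^-)+\lambda\varepsilon)$. For $K_0$ large, it stays farther than $\mu(A^-)/2$ from $\mathbb Z$. This exceeds the errors in Lemmas 2(b) and 3(b), so the signs of the scores fix the decisions.

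The value of $p$ enters through $(1-p)2^\gamma\le1$. If a greedy cut at a small node turns $\ell_i$ into $\ell_i^+$, then for either child
$$(1-p)(\ell_i^+)^{-\gamma}\le(1+1/\lambda)\,\ell_i^{-\gamma}.\tag{5}$$

*Proof of Lemma 4.* For a node $N$ and $x\in N$, let $\mathcal C(x)$ be the event that the path to $x$ has no marked node strictly below $N$. Define
$$f_N(x)=\mathbb E_\circ\big[(m_j(x)-x_j)\,\mathbb I_{\mathcal C(x)}\bigm|\text{the path to }N\big].$$
Lemma 5 below shows that, for ready $N$,
$$\frac1{|N|}\int_N|f_N|\le\lambda^Ch\Big[\Big(\frac h{r(N)}\Big)^\gamma+\varepsilon\Big].\tag{6}$$
For a leaf $N$, (6) is immediate.

The *restart nodes* are the first small node of each path and all marked nodes. From each restart node $N_0$, follow every path until all relevant attributes have received a new random cut or a leaf is reached. Discard the path if it meets another marked node, including at its end. Let $\mathcal N$ be the set of nodes where the remaining paths end. Each is ready or a leaf, and membership in $\mathcal N$ is determined by the path to the node. On the path to $x$, exactly one node of $\mathcal N$ has no mark below it. Hence
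$$\mathbb E_\circ[m_j(x)-x_j]=\mathbb E_\circ\sum_{N\in\mathcal N}\mathbb I_N(x)f_N(x).$$

Consider the path to an independent uniform point. It contains at most $C\lambda$ nodes. By (6), it suffices to prove
$$\mathbb E_\circ\sum_{N\in\mathcal N\text{ on the path}}r(N)^{-\gamma}\le\lambda^C(1+\varepsilon h^{-\gamma}).\tag{7}$$

Let $N$ arise from $N_0$. If $N\neq N_0$, some attribute $i$ has had no random cut between $N_0$ and the parent of $N$, and $r(N)\ge c\ell_i$ at that parent. By (5), the expectation of $\ell_i^{-\gamma}\,\mathbb I\{\text{no random cut in }i\text{ since }N_0\}$ grows by a factor of at most $1+1/\lambda$ per level. Summing over levels and over $i$, the expected contribution of $N_0$ to (7) is at most $C\lambda\,r(N_0)^{-\gamma}$.

The first small node has $r^{-\gamma}\le C\lambda^4$. By (F1), the node following $A$ is marked with probability at most $C\mu(A)$. Finally, $\mu(A)r(A)^{-\gamma}\le C(1+\lambda\varepsilon h^{-\gamma})$. Summing over levels proves (7). □

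**Lemma 5.** *On $G$, inequality (6) holds for every ready node $N$.*

*Proof.* All expectations are conditional on the data, the partition and the path to $N$.

*Step 1: a symmetry.* Let $e_j$ be the $j$-th unit vector. For $x\in N$ and $v\in\mathbb R$, put
$$\Phi(x,v)=\mathbb E\Big[\mathbb I_{\mathcal C(x)}\,\mathbb I\{x+ve_j\in A(x)\}\,\frac v{\ell_j(A(x))}\Big],$$
and put $\Phi(x,v)=0$ for $x\notin N$. The integrand is bounded by one and vanishes for $|v|>C_0h$. We have $f_N(x)=\int\Phi(x,v)\,dv$. Points in the same leaf have the same path, so $\Phi(x,v)=-\Phi(x+ve_j,-v)$. Therefore
$$2f_N(x)=\int_{|v|\le C_0h}\big[\Phi(x,-v)-\Phi(x+ve_j,-v)\big]dv.\tag{8}$$

*Step 2: error envelopes.* Let $X$ be uniform in $N$. Along the path from $N$ to its leaf, define numbers $a_1,\dots,a_s$ and $\sigma$ as follows, with $C_1$ a large constant.

- At $N$, set $a_i=C_1h$ and $\sigma=\sum C_1h/(d+1/n)$. The sum is over the distances $d$ from $X$ to the two faces of $N$ orthogonal to $e_j$.
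- At a random cut in $i$, set $a_i^+=0$.
- At a greedy cut in $i$, made in a node of size $r$ at distance $d$ from $X$, set
$$a_i^+=a_i+C_1(h\varepsilon+rh+r^2\sigma),\qquad\sigma^+=\sigma+\frac{4a_i^+}{d+1/n}.$$

All other quantities stay unchanged. Let $\sigma_*$ be the value of $\sigma$ at the leaf. None of these numbers depends on $v$.

*Step 3: the coupling.* Fix $|v|\le C_0h$ and put $X'=X+ve_j$. We build the path to $X'$ in a second tree grown from $N$. Let $A,A'$ be the current nodes, and let $z_i,z_i'$ be the relative positions of $X,X'$ in their $i$-th sides. We maintain three properties:

1. $A$ and $A'$ are ready, and their scores have the same integer parts.
2. The distances from $X$ and $X'$ to corresponding faces have ratios in $[e^{-\sigma},e^\sigma]$.
3. $\ell_i|z_i-z_i'|\le a_i$ for every $i$.

We declare failure if $\sigma>1/10$. Otherwise $X'\in N$ and the properties hold at $N$. By (F2), the two nodes stop together or cut the same attribute $i$. We give them the same coin. Property 2 implies that corresponding sides have ratios in $[e^{-\sigma},e^\sigma]$ and that $\|A-A'\|\le|v|+2r\sigma$.

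Suppose the cut is greedy. Lemmas 2(c) and 3(d) give $\ell_i|\hat u-\hat u'|\le a_i^+-a_i$, and so
$$\ell_i\,|(\hat u-z_i)-(\hat u'-z_i')|\le a_i^+ .$$
If $\sigma^+\le1/10$, then $d\ge1/n$, because $a_i^+\ge1/n$. Consequently $a_i^+/d\le2a_i^+/(d+1/n)\le1/20$. Both points therefore go to the same side, say the left. Their distances to the new faces have absolute log-ratio at most $\sigma+2a_i^+/d\le\sigma^+$. Since $z_i'\le\hat u'$,
$$\hat u\ell_i\Big|\frac{z_i}{\hat u}-\frac{z_i'}{\hat u'}\Big|\le\ell_i|z_i-z_i'|+\ell_i|\hat u-\hat u'|\le a_i^+ .$$
With (F2), all three properties persist.

Suppose the cut is random. Let $H$ be the increasing map of $[0,1]$ onto itself that sends $z_i$ to $z_i'$ and is affine on each side of $z_i$. Its slopes lie in $[e^{-2\sigma},e^{2\sigma}]$. The laws of $H(U)$ and $U$ are therefore within $C\sigma$ in total variation. We draw $U'$ with the correct conditional law so that $U'=H(U)$ except with probability $C\sigma$. When $U'=H(U)$, the new relative positions are equal, and the new face has the same distance ratio as the opposite face. So properties 2 and 3 persist with $a_i^+=0$.

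The scores of the two children differ by at most $C(\sigma+h)$, and $|\mu(A)-\mu(A')|\le C\sigma$. Apply (F1) to the translates $\mathbb Z$ and $\mathbb Z\pm\mu(A)$. Except with probability $C(\sigma+h)$, either both children are marked or property 1 persists. In the first case both integrands in (8) vanish, and we stop. We count the exceptional events at random cuts as failures too. The total probability of failure is at most $C\lambda(\mathbb E\sigma_*+h)$.

Suppose the paths reach their leaves with no failure and no mark. The integrands in (8) then differ by at most $C\sigma_*$, unless their indicators differ. The latter requires $|v|$ to be within a factor $e^{\sigma_*}$ of the distance from $X$ to a face. Such $v$ form a set of measure at most $Ch\sigma_*$. Integrating over $v$ gives
$$\frac1{|N|}\int_N|f_N|\le C\lambda h\,(\mathbb E\sigma_*+h).$$

*Step 4: the size of the envelopes.* Given the nodes and coins so far, $X$ is uniform in the current node $A$. The envelopes are functions of $X$, built by sums and products from nonnegative constants and terms $1/(d+1/n)$. Each such term is log-convex on $A$, since $A$ lies on one side of the corresponding hyperplane. So the envelopes are convex on $A$, and so is $a_i^+$.

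A greedy cut of a small node lies in the middle third of its side. Within $\ell_i/6$ of the cut, a nonnegative convex function is at most three times its mean along the line through $A$ in direction $e_i$. Farther away, $1/d\le6/\ell_i$. Hence, given the history,
$$\mathbb E\,\frac{a_i^+}{d+1/n}\le\frac{C\lambda}r\,\mathbb E\,a_i^+ .$$

Let $P_t=\mathbb E\sum_ia_i\ell_i^{-\gamma}$ and $\Sigma_t=\mathbb E[\sigma r^{1-\gamma}]$ after $t$ steps, with all quantities frozen at the leaf. Put $\theta=h\,r(N)^{-\gamma}+\varepsilon h^{1-\gamma}$. Then $P_0\le C\theta$ and $\Sigma_0\le C\lambda\theta$. Inequality (5) and the last display give
$$P_{t+1}\le(1+1/\lambda)P_t+C(\theta+r_0\Sigma_t),\qquad\Sigma_{t+1}\le\Sigma_t+C\lambda(P_t+\theta+r_0\Sigma_t).$$
There are at most $C\lambda$ steps, so $\max_t\Sigma_t\le C\lambda^3(\theta+r_0\max_t\Sigma_t)$. The maximum is finite and $r_0=\lambda^{-4}$, so $\max_t\Sigma_t\le C\lambda^3\theta$. Since $r\asymp h$ at the leaf,
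$$\mathbb E\sigma_*\le C\lambda^3h^{\gamma-1}\theta=C\lambda^3\big[(h/r(N))^\gamma+\varepsilon\big].$$
With Step 3, this proves (6). □

### 3.4 Lower bounds

Throughout this subsection,
$$\eta(x)=\frac12+\sum_{j\le s}b_j\Big(x_j-\frac12\Big),\qquad b_j=\frac{2^{-j/s}}{2s}.\tag{9}$$
This function belongs to $\mathcal F$ and takes values in $[1/4,3/4]$.

Attach the coins and the variables $U$ to the vertices of an infinite binary tree. The *ideal tree* uses the same variables as the actual tree, but no data. It stops when $|A|\le h^s$, cuts the attribute with the largest $b_j\ell_j$, and makes its greedy cuts at midpoints. It satisfies Lemma 3(a)–(c), by the same proof.

Put $\delta=\lambda^2\varepsilon$. The ideal path to $x$ is *safe down to $A$* if all scores of $A$ and its ancestors exceed $\delta$ in absolute value, and $x$ is farther than $\delta h$ from all cuts above $A$.

**Lemma 6.** *Assume $G$. If the ideal path to $x$ is safe down to $A$, the actual path to $x$ has a node at the same vertex. This node is within $C\lambda h\varepsilon$ of $A$ and makes the same choice of stopping or attribute.*

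*For uniform $x$, the ideal path is safe down to its leaf outside two events. The first has probability at most $C\lambda\delta$. The second is that a node with $|\log_2(|A|/h^s)|\le\delta$ is reached by greedy cuts only.*

*Proof.* We use induction along the path. A random cut takes the same convex combination of endpoints in both trees, so it does not increase their distance. A greedy cut adds at most $Ch\varepsilon$. Scores therefore differ by $O(\lambda\varepsilon)=o(\delta)$, and cuts by $o(\delta h)$. By Lemmas 2(b) and 3(b), all decisions agree.

In the ideal tree, a score changes modulo one only at a random cut involving it. For linear $\eta$, (F1) holds at every node. At the root, the scores $\phi_i-\phi_l$ are at least $1/s$ from $\mathbb Z$. Finally, at each level $x$ falls within $\delta h$ of the cut with probability at most $C\delta$. A union bound over the levels completes the proof. □

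**Lemma 7.** *For $0\le p<1$, $R_\infty(\eta)\ge c\lambda^{-3}h^\beta-C\lambda h\varepsilon$.*

*Proof.* We work on $G$, whose complement contributes $O(n^{-4})$. The terms $j\ge2$ in (4) integrate to zero over every hyperplane $\{x_1=\text{const}\}$.

First let $p>1/2$, so that $\beta=2$. For small $c$, every leaf meeting the strip $\{x_1<ch\}$ has left endpoint $0$, and $m_1(x)-x_1\ge ch$ on the strip. Integrating (4) over the strip gives $R_\infty\ge ch^2$.

Now let $p\le1/2$, and let $\xi=2\pi2^J$ for a positive integer $J$. Let $E$ be a uniformly chosen endpoint of the first side of the leaf containing a uniform point. Integration by parts in each leaf gives
$$\mathbb E_\circ\int\sin(\xi x_1)\,(m_1(x)-x_1)\,dx=\xi^{-1}\,\mathbb E_\circ\cos(\xi E).\tag{10}$$
If $p=0$, each first side is within $C\lambda h\varepsilon$ of a dyadic interval of length at least $ch$. A suitable $2^J\asymp1/h$ makes the cosine at least $1/2$, and so $R_\infty\ge ch$.

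For $0<p\le1/2$, take $2^J\asymp\lambda^3/h$. By Lemma 6, passing to the ideal tree changes $\mathbb E_\circ\cos(\xi E)$ by at most $C\lambda^4\varepsilon+Ch^{s\gamma}$. The last term bounds the probability of $s\log_2(1/h)-O(1)$ initial greedy cuts, and it is $o(h^\gamma)$. By (4) and (10), it remains to prove that
$$\mathbb E\cos(\xi E)\ge ch^\gamma\quad\text{in the ideal tree}.\tag{11}$$

Each step of the ideal path to a uniform point consists of a coin, the side taken, and the fraction $V$ retained. This triple has a fixed law given the past. At a random cut, $V$ has density $2v/(1-2\alpha)$ on $[\alpha,1-\alpha]$, independently of the side. We may therefore generate the path from $s$ independent i.i.d. sequences of triples, one for each attribute. The first sequence defines nested intervals $I_0\supset I_1\supset\cdots$. Given the first $m$ triples, their limit point is uniform in $I_m$.

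Condition on the other sequences. Sides are cut in decreasing order of $b_j\ell_j$. So the volume at the moment $I_m$ would be cut is an increasing function of $|I_m|$, of order $|I_m|^s$. The first side of the leaf is therefore the first $I_m$ whose length falls below a fixed threshold of order $h$.

Let $t$ be the number of greedy triples that precede the first random one in the first sequence. With probability at least $ch^\gamma$, the length $2^{-t}$ is below the threshold. In that case $E\in2^{-J}\mathbb Z$ and the cosine is one.

Fix any other value of $t$, so that $2^t\le C/h$. Condition on everything except $V=|I_{t+1}|/|I_t|$. The interval $I_{t+1}$ has an endpoint $e\in2^{-t}\mathbb Z$. For $m>t$, the chosen endpoint of $I_m$ is $e\pm2^{-t}V\zeta_m$, where $\zeta_m\in[0,1]$ does not depend on $V$. The values of $V$ for which $I_m$ is the side of the leaf form an interval. This interval is nonempty only if $|I_m|/|I_{t+1}|\asymp2^th$, which holds for at most $C$ values of $m$.

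If $\zeta_m=0$, the interval contributes a nonnegative amount to (11). Otherwise, integration by parts in $V$ bounds its contribution in absolute value by $C2^t/(\xi\zeta_m)$. In this case the segment from $e$ to the chosen endpoint contains either $I_m$ or a discarded sibling of length at least $\alpha|I_m|$. Hence $\zeta_m\ge c(\zeta_\infty+h)$, where $\zeta_\infty$ is the relative position of the limit point and is uniform on $[0,1]$.

Since $\mathbb E(\zeta_\infty+h)^{-1}\le C\lambda$, the negative contributions total at most
$$\sum_{t:\,2^t\le C/h}(1-p)^t\,\frac{C\lambda2^t}\xi\le\frac{C\lambda^2h^{\gamma-1}}\xi\le\frac{Ch^\gamma}\lambda .$$
This proves (11). □

The last lemma uses a perturbation of $\eta$ that the data cannot reliably detect, but that attracts the greedy cuts of many trees to the same place.

**Lemma 8.** *For $0<p<1$, $R_\infty(\eta)\ge cw$.*

*Proof.* Write $x=(x_1,x')$, and measure distances between vectors $x'$ by the maximum norm in attributes $2,\dots,s$. For a point $y=(y_1,y')$, put $\chi(x')=\exp(-\|x'-y'\|/(Bh))$ and
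$$\mathcal J_y(f)=\int\chi(x')\big[(f-\eta)(y_1+2w,x')-(f-\eta)(y_1-2w,x')\big]dx'.$$

*Step 1: every cut contributes positively.* Let $\Omega$ be the set of $x'$ for which the points $(y_1\pm2w,x')$ lie in different leaves. For a large constant $B$, on $G$,
$$\mathcal J_y(T)\ge ch\int_\Omega\chi-Cwh^{s-1}.\tag{12}$$
Indeed, a leaf meeting both hyperplanes contributes $-4wb_1$ times the integral of $\chi$ over its cross-section. A leaf meeting only the upper one has $m_1-(y_1+2w)\ge ch$. On its cross-section $\chi$ varies by a factor $1+O(1/B)$, so the terms $j\ge2$ in (4) have weighted mean $O(h/B)$. The remainder in (4) is $o(h)$. Leaves meeting only the lower hyperplane are treated symmetrically.

*Step 2: a suitable node.* Let $N$ be the first node on the ideal path to $y$ that has $r\le C_2h$ and is cut in attribute $1$. By Lemma 3(c), $N$ exists and $r(N)\ge cC_2h$ when $C_2$ is large. Fix $C_2$ so large that $|N|\ge2h^s$ and $\alpha\ell_1(N)$ is more than twice the upper bound on leaf sides in Lemma 3(b).

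Let $\mathcal S_y$ be the event that the path is safe down to $N$ and that the relative position of $y_1$ in $N$ is within $(1-2\alpha)/8$ of $1/4$. This event depends only on the coins and random points above $N$. By Lemma 6, $\int\mathbb P(\mathcal S_y)\,dy\ge c$. So there is a nonrandom set $\mathcal Y$, of measure at least $c$, on which $\mathbb P(\mathcal S_y)\ge c$ and $c\le y_1\le1-c$. Fix $y\in\mathcal Y$.

*Step 3: a change of measure.* Let $W=Kw$, with $K$ a large constant. Until $K$ is fixed, $c$ and $C$ do not depend on it. Put $P=\{x':\|x'-y'\|\le2C_2h\}$, and let $\tilde{\mathbb P}$ be the law under
$$\tilde\eta(x)=\eta(x)+W\operatorname{sign}(x_1-y_1)\,\mathbb I\{|x_1-y_1|\le W,\ x'\in P\}.$$
The likelihood ratio has second moment at most $\exp(CnW^3h^{s-1})=\exp(CK^3)$. By the Cauchy–Schwarz inequality, every event $\mathcal E$ satisfies
$$\tilde{\mathbb P}(\mathcal E)^2\le e^{CK^3}\,\mathbb P(\mathcal E).\tag{13}$$
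We keep the definition of $G$ in terms of $\eta$, so all earlier statements on $G$ remain valid. By (13), $\tilde{\mathbb P}(G^c)\le e^{CK^3}n^{-2}$.

Consider boxes $Q=I\times P'$ restricting only relevant attributes, where $P'\subset P$ and $I$ has $y_1$ as an endpoint. Let $G'$ be the following event: whenever $|I|\ge w$, the left side of (1) for the structure points, with $\tilde\eta$ in place of $\eta$, is at most $\sqrt K\,w|I|\,nh^{s-1}$.

For a VC class of functions bounded by the indicator of a set of probability $q$, the expected largest centered sum over $n$ observations is at most $C\sqrt{nq}$ [van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1]. For $2^mw\le|I|\le2^{m+1}w$, this bound is $C2^{m/2}w^2nh^{s-1}$. Markov's inequality, summed over $m\ge0$, gives $\tilde{\mathbb P}(G'^c)\le C/\sqrt K$.

*Step 4: attraction of greedy cuts.* Assume $G\cap G'$. Let a node have its cross-section in $P$ and the midpoint of its first side within $W$ of $y_1$. Suppose it receives a greedy cut in attribute $1$, at distance $d$ from $y_1$. We claim that $d<w$.

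By Lemma 3(d), $d\le Ch\varepsilon$ for large $n$. Suppose $d\ge w$, and let $u$ be the relative position of $y_1$. Since $g_1(u)=\frac12b_1\ell_1\sqrt{u(1-u)}$,
$$\ell_1[g_1(\hat u)-g_1(u)]\le-\tfrac12b_1d^2+b_1Wd+o(w^2).$$
On $G'$, on whichever side of $y_1$ the cut lies,
$$\ell_1[Z(\hat u)-Z(u)]=W\min(d,W)+O(\sqrt K\,wd).$$
The remainder in (3), multiplied by $\ell_1$, is $O(h^2\varepsilon^{5/2}+h^3\varepsilon^2)=o(w^2)$. Hence
$$0\le\ell_1[\hat g_1(\hat u)-\hat g_1(u)]\le-\tfrac12b_1d^2+b_1Wd-2W\min(d,W)+C\sqrt K\,wd+o(w^2).$$
As $b_1\le1/4$, the first three terms on the right sum to at most $-b_1Wd/4$. For large $K$ the right side is negative, which proves the claim.

*Step 5: conclusion.* Assume $G\cap G'$ and $\mathcal S_y$. With probability at least $cpW/h$, the actual node corresponding to $N$ receives a random cut that puts the midpoint of its left child's first side within $W$ of $y_1$.

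Fix $x'$ in the cross-section of this child, and follow the descendants whose cross-sections contain $x'$. By the choice of $C_2$, attribute $1$ is cut again before a leaf is reached. That cut is greedy with probability $1-p$, and Step 4 then gives $x'\in\Omega$. Thus $\mathbb E_\circ\int_\Omega\chi\ge c(W/h)h^{s-1}$. By (12),
$$\mathbb E_\circ\mathcal J_y(T)\ge(cK-C)\,wh^{s-1}\quad\text{on }G\cap G'.$$
The same quantity is at least $-Cwh^{s-1}$ on $G$, and is always at least $-Ch^{s-1}$.

Now fix $K$ large. By Markov's inequality, with $\tilde{\mathbb P}$-probability at least $1/2$ the data are such that, over the random partition, $G\cap G'$ has probability at least $1/2$ and $G^c$ has probability at most $1/n$. For such data, $\mathcal J_y(F_\infty)\ge wh^{s-1}$. By (13), this inequality has probability at least $c$ under $\eta$ as well. Integrating over $y$,
$$cwh^{s-1}\le\int_{\mathcal Y}\mathbb E|\mathcal J_y(F_\infty)|\,dy\le Ch^{s-1}R_\infty(\eta).\qquad\square$$

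## 4 Discussion

We compare Theorem 1 with earlier work, taking the components of the algorithm in turn.

**Data point partitioning.** Wang *et al.* [2016] attribute their remaining loss against Breiman's forest to the partition of the data. Our proof never uses that the two parts are disjoint, because it controls all boxes at once, as in Wager and Walther [2015]. Theorem 1 therefore also holds when both parts are the whole sample. In this model, a fixed $Ratio$ has no effect on the exponent.

**Attribute selection.** The Gini criterion makes the exponent depend on $s$ instead of $D$. Rates for greedy trees and forests under other conditions are given by Chi *et al.* [2022], Klusowski and Tian [2024] and Xu *et al.* [2026]. Bettinger and Portier [2026] obtain the Lipschitz minimax rate with constrained greedy cuts. Vu and Watson [2026] obtain minimax rates over spectrally defined classes under a gain assumption. Mei *et al.* [2026] mix greedy and random choices of the attribute, but fix all cuts at midpoints, which excludes the effect studied here.

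**Splitting points.** Random splitting points were advocated by Geurts *et al.* [2006], and Liu *et al.* [2008] studied mixtures of random and greedy splits empirically. Cancellation of the first-order bias by averaging partitions goes back to averaged shifted histograms [Scott, 1985]. Arlot and Genuer [2014] proved it for purely random forests, and Mourtada *et al.* [2020] used it to obtain second-order minimax rates for Mondrian forests. These are the closest precedents for Lemma 4. Their partitions ignore the labels, and their rates depend on the ambient dimension.

The cube-root behavior of one empirical splitting point is classical [Kim and Pollard, 1990; Bühlmann and Yu, 2002; Banerjee and McKeague, 2007]. Lemma 8 shows that it survives in a deep, infinitely large, randomized forest, and Lemma 4 shows that it is not amplified beyond logarithmic factors.

Table 1 gives the resulting exponents. The first numerical column is also the root-mean-square barrier for a single honest tree [Tan *et al.*, 2022]. The last is the minimax exponent for two derivatives in dimension $s$ [Stone, 1982]. For large $s$, a fair coin nearly doubles the greedy exponent, while the value $0.05$ used by Wang *et al.* [2016] captures only a small part of this gain.

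Table 1: Exponent $a$ in the rate $n^{-a}$. For $p=0$ it is the supremum over the admissible $\kappa$.

| $s$ | $p=0$ | $p=0.05$ | $p=0.25$ | $1/2\le p<1$ | Minimax |
|---|---|---|---|---|---|
| 2 | 0.2500 | 0.2544 | 0.2698 | 0.2857 | 0.3333 |
| 10 | 0.0833 | 0.0879 | 0.1068 | 0.1333 | 0.1429 |
| 50 | 0.0192 | 0.0206 | 0.0266 | 0.0364 | 0.0370 |

**Scope.** The theorem does not cover the first coin, $\sqrt D$ candidate attributes, or $\alpha=0$. These choices allow very elongated cells, so Lemma 3(a) fails. In particular, we do not claim consistency outside $\mathcal F$. We also leave open a vanishing $Ratio$ and leaf sizes below $n^{2/(s+2)}$, where noise drives the last splits. The lower bounds concern class probabilities, and misclassification risk may converge faster.

## 5 Conclusion

We determined, up to logarithmic factors, the convergence rate of a forest that mixes random and Gini-optimal splitting points. On smooth monotone sparse problems, the random cuts improve the worst-case exponent for every $0<p<1$. Long runs of greedy cuts govern the bias below $p=1/2$, and a fair coin already gives the best exponent available to any such mixture. The sampling error of the greedy cuts accounts for the remaining distance to the minimax rate.

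## References

[Arlot and Genuer, 2014] S. Arlot and R. Genuer. Analysis of purely random forests bias. arXiv:1407.3939, 2014.

[Banerjee and McKeague, 2007] M. Banerjee and I. W. McKeague. Confidence sets for split points in decision trees. *Annals of Statistics*, 35, 2007.

[Bettinger and Portier, 2026] J. Bettinger and F. Portier. A new look at forests: the double bootstrap random forest. arXiv:2612.09941, 2026.

[Biau, 2012] G. Biau. Analysis of a random forests model. *Journal of Machine Learning Research*, 13, 2012.

[Biau *et al.*, 2008] G. Biau, L. Devroye, and G. Lugosi. Consistency of random forests and other averaging classifiers. *Journal of Machine Learning Research*, 9, 2008.

[Breiman, 2001] L. Breiman. Random forests. *Machine Learning*, 45, 2001.

[Bühlmann and Yu, 2002] P. Bühlmann and B. Yu. Analyzing bagging. *Annals of Statistics*, 30, 2002.

[Chen *et al.*, 2022] J. Chen, X. Wang, and F. Lei. Data-driven multinomial random forest: a new random forest variant with strong consistency. arXiv:2211.15154, 2022.

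[Chi *et al.*, 2022] C.-M. Chi, P. Vossler, Y. Fan, and J. Lv. Asymptotic properties of high-dimensional random forests. *Annals of Statistics*, 50, 2022.

[Denil *et al.*, 2014] M. Denil, D. Matheson, and N. de Freitas. Narrowing the gap: random forests in theory and in practice. In *ICML*, 2014.

[Devroye *et al.*, 1996] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[Geurts *et al.*, 2006] P. Geurts, D. Ernst, and L. Wehenkel. Extremely randomized trees. *Machine Learning*, 63, 2006.

[Kim and Pollard, 1990] J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 18, 1990.

[Klusowski and Tian, 2024] J. M. Klusowski and P. M. Tian. Large scale prediction with decision trees. *Journal of the American Statistical Association*, 119, 2024.

[Liu *et al.*, 2008] F. T. Liu, K. M. Ting, Y. Yu, and Z.-H. Zhou. Spectrum of variable-random trees. *Journal of Artificial Intelligence Research*, 32, 2008.

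[Mei *et al.*, 2026] T. Mei, Y. Fan, M. Leng, and J. Lv. CART random forests as sequential allocation over random opportunity sets: a stochastic-control theory of ensemble risk. arXiv:2605.26675, 2026.

[Mourtada *et al.*, 2020] J. Mourtada, S. Gaïffas, and E. Scornet. Minimax optimal rates for Mondrian trees and forests. *Annals of Statistics*, 48, 2020.

[Scott, 1985] D. W. Scott. Averaged shifted histograms: effective nonparametric density estimators in several dimensions. *Annals of Statistics*, 13, 1985.

[Stone, 1982] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.

[Tan *et al.*, 2022] Y. S. Tan, A. Agarwal, and B. Yu. A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. In *AISTATS*, 2022.

[van der Vaart and Wellner, 1996] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

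[Vu and Watson, 2026] B. D. Vu and D. S. Watson. Minimax rates and spectral distillation for tree ensembles. arXiv:2605.11841, 2026.

[Wager and Walther, 2015] S. Wager and G. Walther. Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388, 2015.

[Wang *et al.*, 2016] Y. Wang, Q. Tang, S.-T. Xia, J. Wu, and X. Zhu. Bernoulli random forests: closing the gap between theoretical consistency and empirical soundness. In *IJCAI*, 2016.

[Xu *et al.*, 2026] Z. Xu, Y. Cai, and Y. S. Tan. On stopping rules and spatial adaptation for CART. arXiv:2608.15649, 2026.
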